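# Domain of convergence and exact order of the secant-Schulz method for arbitrary initial guesses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secant-Schulz method is a two-point iteration for inverting a matrix. Monsalve and Raydan proved that it converges locally and q-superlinearly when the matrix and both initial guesses are simultaneously diagonalizable. We analyze the method, in exact arithmetic, without any structural hypothesis. We give necessary and sufficient conditions for convergence to the inverse and to the pseudoinverse. For every complex matrix, we also show that each convergent run is of one of three types: it reaches its limit within $2r$ steps, where $r$ is the rank of the limit; it has q-order exactly $\varphi=(1+\sqrt5)/2$; or it is q-linear with ratio exactly $1/\varphi$. The last type requires a rank-deficient limit. For the second type we obtain an asymptotic formula for the logarithm of the error. Examples show that the bound $2r$ is attained for every $r\ge2$, and that the $\varphi$th power of one error need not bound the next error up to a constant.

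**Keywords:** Secant method, Schulz method, generalized inverses, q-order, finite termination, Fibonacci products.

## 1 Introduction

Our purpose is to determine when, and how fast, the secant-Schulz iteration

$$X_{k+1}=X_{k-1}+X_k-X_{k-1}AX_k,\qquad k\ge0, \tag{1}$$

converges to an inverse or generalized inverse of $A\in\mathbb C^{m\times n}$. The initial guesses $X_{-1},X_0\in\mathbb C^{n\times m}$ are arbitrary. Throughout, $\|\cdot\|$ is the spectral norm, $\rho$ is the spectral radius, $R_k=I-AX_k$, and $\varphi=(1+\sqrt5)/2$.

For nonsingular $A$, the corresponding question for Schulz's method [15], $X_{k+1}=2X_k-X_kAX_k$, has a short answer. Its residuals are the powers $R_0^{2^k}$, so it converges to $A^{-1}$ exactly when $\rho(R_0)<1$, and the Jordan form of $R_0$ gives the rate. The residuals of (1) satisfy instead

$$R_{k+1}=R_{k-1}R_k. \tag{2}$$

They are products of two matrices that need not commute, and no Jordan form describes them.

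Monsalve and Raydan [10] introduced (1); see also their survey [11]. Their Theorem 3.1 gives local q-superlinear convergence to $A^{-1}$ when a single similarity diagonalizes $A$, $X_{-1}$ and $X_0$. A corollary treats the pseudoinverse under an analogous hypothesis. Artidiello, Cordero, Torregrosa and Vassileva [1] studied convergence and order for general nonsingular matrices and for the Moore-Penrose and Drazin inverses. Other schemes with memory appear in [3]. Sufficient conditions for local superlinear convergence of the general matrix secant method are given in [9], and upper bounds for multiplicative matrix recurrences in [2].

We regard (2) and the consequences of the inequality $\|R_{k+1}\|\le\|R_{k-1}\|\|R_k\|$ as known. They include local q-superlinear convergence, with r-order at least $\varphi$, for every nonsingular $A$. However, this inequality permits arbitrarily large cancellations at isolated steps. By itself it gives neither a q-order greater than one nor a lower bound for the error.

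Here we control these cancellations. For nonsingular $A$ we show that $\|R_k\|^{1/\varphi^k}$ and $\rho(R_k)^{1/\varphi^k}$ have a common limit $\mu$, and that $X_k\to A^{-1}$ exactly when $\mu<1$. If $\mu=0$, then $X_{2n}=A^{-1}$. If $0<\mu<1$, then

$$\log\|X_k-A^{-1}\|=\varphi^k\log\mu+O(\theta_n^k),\qquad\text{where}\quad \theta_n=(\varphi^5-n^{-3})^{1/5}<\varphi. \tag{3}$$

For the errors $E_k=X_k-A^{-1}$, formula (3) implies that $\|E_{k+1}\|/\|E_k\|^p$ tends to $0$ for $p<\varphi$ and to $\infty$ for $p>\varphi$. Thus the q-order, in the sense of [13], is exactly $\varphi$. For general $A$ we characterize the initial guesses that lead to the pseudoinverse, and we classify the rates of all convergent runs.

Some of our tools come from the theory of Lyapunov exponents. Recurrence (2) for $2\times2$ matrices of determinant one governs the Fibonacci Hamiltonian [8], and uniform existence of the growth rate in that setting is known [5]. Lemma 2.2 is a version of the avalanche principle of Goldstein and Schlag [7], which Schlag [14] extended to higher dimensions. An almost-everywhere formula for Lyapunov exponents, as upper limits involving spectral radii, is given in [12]. We prove everything that we use from this circle of ideas.

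Section 2 studies recurrence (2) on its own. Section 3 contains the convergence theorems for (1). Section 4 gives examples concerning their sharpness, and Section 5 closes with some open questions.

## 2 A Fibonacci equation for matrices

We call $\{M_k\}_{k\ge-1}\subset\mathbb C^{r\times r}$, with $r\ge1$, a *Fibonacci sequence* if $M_{k+1}=M_{k-1}M_k$ for all $k\ge0$. We write $a_k\asymp b_k$ if each quantity is at most a constant multiple of the other for large $k$. Implied constants may depend on the sequence.

The first step is to dispose of singular matrices.

**Lemma 2.1** *Let $\{M_k\}\subset\mathbb C^{r\times r}$ be a Fibonacci sequence. Either $M_k=0$ for all $k\ge2r$, or there is a Fibonacci sequence $\{M_k'\}$ of nonsingular matrices, of order between $1$ and $r$, such that $\|M_k\|\asymp\|M_k'\|$ and $\rho(M_k)=\rho(M_k')$ for large $k$.*

**Proof.** Define

$$N_0=\{0\},\qquad N_{j+1}=\{x: M_jx\in N_j\},\qquad \nu_j=r-\dim N_j. \tag{4}$$

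We claim that $N_j$ is invariant under $M_{j-1}$ and $M_j$. This is clear for $j=0$. If it holds for $j$, then $N_j\subseteq N_{j+1}$, and both $M_j$ and $M_{j+1}=M_{j-1}M_j$ map $N_{j+1}$ into $N_j$. This proves the claim. Hence the subspaces $N_j$ increase, and $N_j$ is invariant under every $M_k$ with $k\ge j-1$. Moreover,

$$M_{j+2}N_{j+2}=M_jM_{j+1}N_{j+2}\subseteq M_jN_{j+1}\subseteq N_j. \tag{5}$$

It follows that $M_{j+3}N_{j+2}\subseteq M_{j+1}N_j$. Since $M_1N_0=\{0\}$ and $M_2N_1=M_0M_{-1}M_0N_1=\{0\}$, we obtain

$$M_kN_j=\{0\}\qquad\text{for } k>j. \tag{6}$$

Suppose first that $\nu_{j+2}=\nu_j>0$ for some $j$. Choose a surjective matrix $\pi$ with kernel $N_j$, and define $M_k'$ for $k\ge j$ by $\pi M_k=M_k'\pi$. Since $N_j=N_{j+1}=N_{j+2}$, the matrices $M_j'$ and $M_{j+1}'$ are nonsingular, and so are all later ones. Extend the sequence backwards by $M_{k-1}'=M_{k+1}'(M_k')^{-1}$.

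By (6), $\rho(M_k)=\rho(M_k')$ for $k>j$. Also by (6), we can write $M_k=H_kM_k'\pi$ for $k=j+1,j+2$. The recurrence extends this identity to all $k>j$, with $H_{k+1}=H_{k-1}$. Together with $\pi M_k=M_k'\pi$, it gives $\|M_k\|\asymp\|M_k'\|$.

Suppose now that $\nu_{j+2}<\nu_j$ whenever $\nu_j>0$. Then $\nu_{2i}\le r-i$ for $0\le i\le r$, so $N_{2r}=\mathbb C^r$. If $\nu_{2r-1}=0$, then $M_{2r}=0$ by (6). Otherwise, counting backwards from $\nu_{2r-1}\geq1$ gives $\nu_{2i+1}\ge r-i$, and so $N_{2i+1}=N_{2i}$ for $0\le i<r$. Then (5) gives $M_{2i+2}N_{2i+2}\subseteq M_{2i}N_{2i}$ for these $i$. Hence $M_{2r}N_{2r}\subseteq M_0N_0=\{0\}$. In both cases $M_{2r}=0$, and all later terms vanish too. □

For a Fibonacci sequence with no zero term, put

$$f_k=\log\|M_k\|,\qquad d_k=f_{k-1}+f_k-f_{k+1}\ge0,\qquad h_k=f_k+\varphi^{-1}f_{k-1}.$$

The number $d_k$ measures the cancellation at step $k$. We have $h_{k+1}=\varphi h_k-d_k$, so $\varphi^{-k}h_k$ decreases to a limit $g\ge-\infty$.

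If the matrices are nonsingular, then $g$ is finite. Indeed, $f_k\ge r^{-1}\log|\det M_k|$, and the right side is $O(\varphi^k)$ because it satisfies the additive Fibonacci recurrence. In this case the excess $t_k=h_k-g\varphi^k$ satisfies

$$t_{k+1}=\varphi t_k-d_k,\qquad t_k=\sum_{j\ge0}\varphi^{-j-1}d_{k+j}\ge0. \tag{7}$$

Let $\Delta_k=d_k+\dots+d_{k+4}$, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. When the largest singular value is well separated, five consecutive cancellations control the whole series in (7).

**Lemma 2.2** *Let $\{M_k\}$ be a Fibonacci sequence of nonsingular matrices of order at least two, and let $s_k=\log(\sigma_1(M_k)/\sigma_2(M_k))$. If $s_{k-1}+s_k\ge4\Delta_k+3$, then $t_k\le2\Delta_k+1$.*

**Proof.** Put $a=M_{k+1}/\|M_{k+1}\|$, $b=M_{k+2}/\|M_{k+2}\|$ and $\eta=\|abbab\|\le1$. Since $M_{k+5}=M_{k+1}M_{k+2}^2M_{k+1}M_{k+2}$,

$$\log(1/\eta)=2f_{k+1}+3f_{k+2}-f_{k+5}=2d_{k+2}+d_{k+3}+d_{k+4}.$$

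The product $\sigma_1\sigma_2$ is submultiplicative, so $s_{j+1}\ge s_{j-1}+s_j-2d_j$. Consequently,

$$\min(s_{k+1},s_{k+2})\ge4\Delta_k+3-2d_k-2d_{k+1}\ge2\log(1/\eta)+3.$$

Thus each $y\in\{a,b\}$ has the form $y=u_yv_y^*+y'$, where $u_y,v_y$ are its leading singular vectors and $\|y'\|\le\eta^2/16$. Each product $xy\in\{ab,ba,bb\}$ occurs in $abbab$, so $\|xy\|\ge\eta$. It follows that $|v_x^*u_y|\ge7\eta/8$ for these three products.

Suppose a vector $z$ satisfies $\alpha:=|v_y^*z|\ge\eta\|z\|/2$. Then $\|y'z\|\le\eta\alpha/8$, and for each of the three products $xy$,

$$\frac\eta2\|z\|\le\alpha\le\|yz\|\le\frac98\alpha,\qquad |v_x^*yz|\ge\frac34\eta\alpha\ge\frac\eta2\|yz\|.$$

So $yz$ satisfies the same hypothesis with $x$ in place of $y$. Start with $z=v_y$ for the rightmost letter $y$ of a word. We conclude that every word of length $\ell$ in $a,b$ that avoids $aa$ has norm at least $(\eta/2)^\ell$.

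The words $a,b,ab,bab,\dots$ generated by the recurrence avoid $aa$, since all but the first end in $b$. Hence $f_{k+2+j}\ge\tilde f_j$ for $j\ge-1$, where

$$\tilde f_{j+1}=\tilde f_{j-1}+\tilde f_j,\qquad \tilde f_{-1}=f_{k+1}-\log(2/\eta),\qquad \tilde f_0=f_{k+2}-\log(2/\eta).$$

Therefore $h_{k+2+j}\ge\varphi^j\big(h_{k+2}-\varphi\log(2/\eta)\big)$. Dividing by $\varphi^j$ and letting $j\to\infty$ gives $t_{k+2}\le\varphi\log(2/\eta)$. Finally, by (7),

$$t_k=\varphi^{-1}d_k+\varphi^{-2}d_{k+1}+\varphi^{-2}t_{k+2}\le2\Delta_k+1.\qquad\square$$

A general sequence need not have such a gap. We get around this by considering all exterior powers together and applying a discrete maximum principle.

**Proposition 2.1** *For every Fibonacci sequence $\{M_k\}\subset\mathbb C^{r\times r}$, the limit*

$$\mu=\mu(M_{-1},M_0)=\lim_{k\to\infty}\|M_k\|^{1/\varphi^k}$$

*exists and is finite. Moreover:*

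*(a) If $\mu=0$, then $M_k=0$ for all $k\ge2r$.*

*(b) If $\mu>0$, then $\log\|M_k\|=\varphi^k\log\mu+O(\theta_r^k)$, and $\rho(M_k)\ge c\,\mu^{\varphi^k}$ for some $c>0$ and all large $k$.*

*(c) The following are equivalent: (i) $M_k\to0$; (ii) $\mu<1$; (iii) $\|M_{k-1}\|\|M_k\|^\varphi<1$ for some $k\ge0$; (iv) $\rho(M_k)\to0$.*

**Proof.** We first show that, for nonsingular matrices, $\mu$ exists, is positive and satisfies (b). Since $\theta_r$ increases with $r$, Lemma 2.1 then gives existence, (a) and (b) in general.

*The norm.* For $0\le p\le r$, the exterior powers $\wedge^pM_k$ form a nonsingular Fibonacci sequence. Denote its associated quantities by $f_k(p)$, $d_k(p)$, $g(p)$, and so on. Then $f_k(p)=\sum_{i\le p}\log\sigma_i(M_k)$. There is no cancellation for $p=0$ or $p=r$, so $t_k(0)=t_k(r)=0$.

For $0<p<r$ write $\nabla\psi(p)=2\psi(p)-\psi(p-1)-\psi(p+1)$. We have

$$\nabla f_k(p)=\log\frac{\sigma_p(M_k)}{\sigma_{p+1}(M_k)}=s_k(p)\ge0.$$

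Hence $\nabla g\ge0$, and

$$\nabla t_k(p)\le\nabla h_k(p)\le s_{k-1}(p)+s_k(p).$$

Let $\bar t_k$ and $\bar\Delta_k$ be the sums of $t_k(p)$ and $\Delta_k(p)$ over $p$, and put $\beta=4\bar\Delta_k+3$. By Lemma 2.2, each $0<p<r$ satisfies

$$t_k(p)\le\beta\qquad\text{or}\qquad\nabla t_k(p)\le\beta. \tag{8}$$

The function $\psi(p)=t_k(p)-\beta p(r-p)$ vanishes at $0$ and at $r$. If it had a positive maximum at $p$, then $t_k(p)>\beta$, and (8) would give $\nabla\psi(p)\le\beta-2\beta<0$. This is impossible at a maximum. Thus $t_k(p)\le\beta p(r-p)$ for all $p$, and summation gives $\bar t_k\le r^3(\bar\Delta_k+1)$. By (7),

$$\bar t_{k+5}\le\varphi^5\bar t_k-\bar\Delta_k\le(\varphi^5-r^{-3})\bar t_k+1.$$

Since $\theta_r>1$, we obtain $t_k(p)=O(\theta_r^k)$, and then $d_k(p)=O(\theta_r^k)$.

Put $\gamma(p)=g(p)/(1+\varphi^{-2})$. The numbers $w_k=f_k(p)-\gamma(p)\varphi^k$ satisfy $w_k=t_k(p)-\varphi^{-1}w_{k-1}$. Therefore

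$$f_k(p)=\gamma(p)\varphi^k+O(\theta_r^k), \tag{9}$$

and the remainder is $O(1)$ whenever $t_k(p)$ is bounded. Taking $p=1$ proves the norm formula, with $\mu=e^{\gamma(1)}$.

*The spectral radius.* Let $p$ be the largest index with $\gamma(p)=p\gamma(1)$. Since $\rho(M_k)^p\ge\rho(\wedge^pM_k)$, it suffices to prove that, for some $c>0$ and all large $k$,

$$\rho(\wedge^pM_k)\ge c\,e^{\gamma(p)\varphi^k}. \tag{10}$$

If $p=r$, this follows from $t_k(r)=0$, since $\wedge^rM_k$ is a scalar.

Let $p<r$. By concavity, $\gamma$ is linear on $\{0,\dots,p\}$, and the choice of $p$ gives $\nabla\gamma(p)>0$. Write $\delta_k$ for any term of size $O(\exp(-c'\varphi^k))$ with some $c'>0$, and abbreviate $d_k=d_k(p)$. By (9),

$$Q_k:=\frac{\wedge^pM_k}{\|\wedge^pM_k\|}=u_kv_k^*+\delta_k$$

with unit vectors $u_k,v_k$. We have $Q_{k+1}=e^{d_k}Q_{k-1}Q_k$ and $d_k=o(\varphi^k)$, so

$$u_{k+1}v_{k+1}^*=\zeta_k\,u_{k-1}v_k^*+\delta_k,\qquad \zeta_k=e^{d_k}v_{k-1}^*u_k.$$

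Taking norms gives $|\zeta_k|=1+\delta_k$. Multiplying the identity by its adjoint, on either side, gives

$$u_{k+1}u_{k+1}^*=u_{k-1}u_{k-1}^*+\delta_k,\qquad v_{k+1}v_{k+1}^*=v_kv_k^*+\delta_k.$$

Thus $v_kv_k^*$ converges, and $u_ku_k^*$ converges along each parity, with errors $\delta_k$. Taking traces of their products, we find constants $\kappa_0,\kappa_1\ge0$ such that

$$|v_k^*u_k|^2=\kappa_{k\bmod2}+\delta_k,\qquad e^{-2d_k}=|v_{k-1}^*u_k|^2+\delta_k=\kappa_{k\bmod2}+\delta_k.$$

Because $d_k=o(\varphi^k)$, both constants are positive. Hence $d_k$ is bounded, $t_k(p)$ is bounded by (7), and the remainder in (9) is $O(1)$. Also, $|\operatorname{tr}Q_k|=|v_k^*u_k|+\delta_k$ is eventually bounded away from zero, and therefore so is $\rho(Q_k)$. This proves (10).

*The equivalences.* By (a) and (b), (ii) implies (i). Clearly (i) implies (iii) and (iv). The lower bound in (b) shows that (iv) implies (ii). Finally, assume (iii) and $\mu>0$. Then no term vanishes, and $h_k<0$ for some $k$. The sequence $\varphi^{-k}h_k$ decreases to $(1+\varphi^{-2})\log\mu$, so $\mu<1$. □

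## 3 Inverse, pseudoinverse and other limits

We return to iteration (1), beginning with nonsingular matrices.

**Theorem 3.1** *Let $A\in\mathbb C^{n\times n}$ be nonsingular, and let $X_{-1},X_0$ be arbitrary. Then the limits*

$$\mu=\lim_{k\to\infty}\|R_k\|^{1/\varphi^k}=\lim_{k\to\infty}\rho(R_k)^{1/\varphi^k}$$

*exist and agree, and the following are equivalent:*

1. *$X_k\to A^{-1}$.*
2. *$\mu<1$.*
3. *$\|R_{k-1}\|\|R_k\|^\varphi<1$ for some $k\ge0$.*
4. *$\rho(R_k)\to0$.*

*If $\mu=0$, then $X_k=A^{-1}$ for all $k\ge2n$. If $0<\mu<1$, then (3) holds and the q-order is exactly $\varphi$.*

**Proof.** Expanding $(I-AX_{k-1})(I-AX_k)$ and using (1) gives (2). Since $X_k-A^{-1}=-A^{-1}R_k$, every assertion follows from Proposition 2.1. □

The criterion is explicit when $R_{-1}$ and $R_0$ can be triangularized simultaneously, with diagonal entries $\alpha_i$ and $\beta_i$. The eigenvalues of $R_k$ are then $\alpha_i^{F_k}\beta_i^{F_{k+1}}$, where $F_k$ are the Fibonacci numbers. Hence

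$$\mu=\max_i\big(|\alpha_i||\beta_i|^\varphi\big)^{1/\sqrt5}.$$

This special case contains the setting of [10, Theorem 3.1].

For singular and rectangular matrices we need one more observation.

**Lemma 3.1** *Suppose $L_k\to0$ and $\|L_{k+1}-L_{k-1}\|\le\varepsilon_k\|L_k\|$ for large $k$, where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. Then $L_k=0$ for large $k$.*

**Proof.** Choose $K$ large, with $\sum_{j>K}\varepsilon_j\le1/2$. For $k\ge K$,

$$\|L_k\|\le\sum_{i\ge0}\|L_{k+2i+2}-L_{k+2i}\|\le\tfrac12\sup_{j\ge K}\|L_j\|.$$

The supremum is finite, so it is zero. □

Let $A\in\mathbb C^{m\times n}$ have rank $r\ge1$. Using a singular value decomposition with $\Sigma$ nonsingular of order $r$, write

$$A=U\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}V^*,\qquad V^*X_kU=\begin{pmatrix}D_k&B_k\\C_k&W_k\end{pmatrix},\qquad S_k=I-\Sigma D_k.$$

Some blocks may be empty. Iteration (1) becomes

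$$\begin{aligned}S_{k+1}&=S_{k-1}S_k,& B_{k+1}&=B_{k-1}+\Sigma^{-1}S_{k-1}\Sigma B_k,\\ C_{k+1}&=C_k+C_{k-1}S_k,\qquad& W_{k+1}&=W_{k-1}+W_k-C_{k-1}\Sigma B_k.\end{aligned} \tag{11}$$

If $\mu(S_{-1},S_0)<1$, then $\sum\|S_k\|<\infty$. Every solution of $Y_{k+1}=Y_k+Y_{k-1}S_k$ is then bounded by $\max(\|Y_{-1}\|,\|Y_0\|)\prod_j(1+\|S_j\|)$. Its increments are therefore summable, and it converges. Let $\Gamma_{-1}$ and $\Gamma_0$ be the limits of the $r\times r$ solutions that start from $(I,0)$ and $(0,I)$, respectively.

**Corollary 3.1** *Let $A\ne0$ and $\mu=\mu(S_{-1},S_0)$. Then $X_k$ converges to the pseudoinverse $A^\dagger$ if and only if*

$$\mu<1,\qquad B_{-1}=B_0=0,\qquad C_{-1}\Gamma_{-1}+C_0\Gamma_0=0,\qquad W_{-1}+\varphi W_0=0.$$

*Assume these conditions. If $W_0\ne0$, the convergence is q-linear with ratio $1/\varphi$. If $W_0=0$, then either $X_k=A^\dagger$ for all $k\ge2r$, or the q-order is exactly $\varphi$.*

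**Proof.** Convergence to $A^\dagger$ means that all four sequences in (11) tend to zero. For $S_k$ this is equivalent to $\mu<1$, which we now assume.

If $B_k\to0$, Lemma 3.1 gives $B_k=0$ for large $k$, and running its recurrence backwards gives $B_{-1}=B_0=0$. Conversely, these initial values give $B_k=0$ for all $k$. The limit of $C_k$ is $C_{-1}\Gamma_{-1}+C_0\Gamma_0$. When all $B_k$ vanish, $W_k$ satisfies the additive Fibonacci recurrence. It then tends to zero exactly when $W_k=(-\varphi)^{-k}W_0$, that is, when $W_{-1}=-\varphi W_0$. This proves the criterion.

Under these conditions $C_k=-\sum_{j\ge k}C_{j-1}S_j$. Since $\|S_{j+1}\|\le\|S_j\|/2$ for large $j$, we have $\|C_k\|=O(\|S_k\|)$. If $\mu=0$, then $S_k$ and $C_k$ both vanish for $k\ge2r$. The rates now follow from Proposition 2.1. □

The same three behaviors account for every convergent run, whatever its limit.

**Theorem 3.2** *Let $A\in\mathbb C^{m\times n}$ and $X_{-1},X_0\in\mathbb C^{n\times m}$ be arbitrary, and suppose that (1) converges to a matrix $X_*$ of rank $r$. Then $X_*AX_*=X_*$, and the errors $E_k=X_k-X_*$ satisfy exactly one of the following:*

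*(a) $E_k=0$ for all $k\ge2r$.*

*(b) $r\ge1$ and $\log\|E_k\|=\varphi^k\log\mu+O(\theta_r^k)$ for some $0<\mu<1$. The q-order is exactly $\varphi$.*

*(c) $(-\varphi)^kE_k$ has a nonzero limit, so $\|E_{k+1}\|/\|E_k\|\to1/\varphi$.*

*Case (c) can occur only if $r<\min(m,n)$.*

**Proof.** Taking limits in (1) gives $X_*AX_*=X_*$. Since $X_{k+1}=X_k+X_{k-1}R_k$, the matrices

$$T_k=\begin{pmatrix}I&X_k\\0&R_k\end{pmatrix}$$

form a Fibonacci sequence of order $m+n$. Their limit $T_*$ is idempotent, and its kernel has dimension $\operatorname{rank}(AX_*)=r$. Put $q=m+n-r$. After a fixed change of basis we have, with new meanings for the block letters,

$$T_*=\begin{pmatrix}I_q&0\\0&0\end{pmatrix},\qquad T_k=\begin{pmatrix}G_k&B_k\\C_k&S_k\end{pmatrix},\qquad\|T_k-T_*\|\asymp\|E_k\|.$$

If $r=0$, only the block $G_k$ is present.

*Step 1: $C_k=0$ and $G_k$ is nonsingular for all $k\ge-1$.* Assume first that $r\geq1$. For large $k$ put $L_k=C_kG_k^{-1}$ and $\hat S_k=S_k-L_kB_k$. Each entry of the Schur complement $\hat S_k$ is a minor of $T_k$ of order $q+1$, divided by $\det G_k$. The Fibonacci sequence $\wedge^{q+1}T_k$ tends to zero, so its norms are summable by Proposition 2.1. Hence $\sum\|\hat S_k\|<\infty$.

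Block multiplication gives $L_{k+1}=(C_{k-1}+S_{k-1}L_k)(G_{k-1}+B_{k-1}L_k)^{-1}$, and therefore

$$L_{k+1}-L_{k-1}=\hat S_{k-1}L_k(G_{k-1}+B_{k-1}L_k)^{-1}.$$

The last factor tends to $I$, and $L_k\to0$. By Lemma 3.1, $C_k=0$ for large $k$.

Thus, for any $r\geq0$, the range $\mathcal V$ of $T_*$ satisfies $T_k\mathcal V=\mathcal V$ for large $k$. If this holds for $k$ and $k+1$, then $T_{k-1}\mathcal V=T_{k-1}T_k\mathcal V=\mathcal V$. So it holds for all $k\ge-1$, which completes the step. In particular,

$$G_{k+1}=G_{k-1}G_k,\qquad S_{k+1}=S_{k-1}S_k,\qquad B_{k+1}=G_{k-1}B_k+B_{k-1}S_k. \tag{12}$$

*Step 2: the block $G_k$.* We use the classical invariance of the commutator under the Fibonacci substitution. By (12), the matrices $K_k=G_{k-1}G_kG_{k-1}^{-1}G_k^{-1}$ satisfy $K_{k+1}=K_k^{-1}$. Since $K_k\to I$, we have $K_k=I$ for all $k$, so the $G_k$ commute. For large $k$ their principal logarithms satisfy the additive Fibonacci recurrence and tend to zero. Hence there is a matrix $Z$ such that

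$$G_k=\exp\big((-\varphi)^{-k}Z\big)$$

for large $k$. Backward recursion extends this formula to all $k\ge-1$.

*Step 3: the three cases.* Products of consecutive matrices $G_j^{-1}$ are uniformly bounded, and $B_k\to0$. Iterating $B_k=G_{k-1}^{-1}(B_{k+1}-B_{k-1}S_k)$ therefore gives a constant $c$ with

$$\|B_k\|\le c\sum_{j\ge k}\|S_j\|\qquad\text{for all }k\ge0. \tag{13}$$

The Fibonacci sequence $S_k$ tends to zero, so the right side is $O(\|S_k\|)$, and $\|S_k\|=o(\varphi^{-k})$ by Proposition 2.1.

If $Z\ne0$, then $(-\varphi)^k(T_k-T_*)\to\operatorname{diag}(Z,0)$. In the original basis, the only blocks of $T_k-T_*$ that can be nonzero are $E_k$ and $-AE_k$, so (c) holds. If $Z=0$ and $r=0$, then (a) holds. If $Z=0$ and $r\ge1$, then $\|E_k\|\asymp\|S_k\|$. Proposition 2.1 and (13) give (a) when $\mu(S_{-1},S_0)=0$, and (b) otherwise.

*Step 4: the rank restriction.* From (1),

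$$E_{k+1}=E_{k-1}(I-AX_*)+(I-X_*A)E_k-E_{k-1}AE_k.$$

In case (c), put $\lambda=-1/\varphi$ and $Y=\lim\lambda^{-k}E_k\neq0$. Then

$$\lambda^2Y=Y(I-AX_*)+\lambda(I-X_*A)Y.$$

If $r=m$, then $AX_*=I$, and $\lambda$ is an eigenvalue of the idempotent $I-X_*A$. If $r=n$, then $X_*A=I$, and $\lambda^2$ is an eigenvalue of the idempotent $I-AX_*$. Both conclusions are impossible. □

## 4 Examples

**Example 4.1 (termination can require $2n$ steps).** For each $n\geq1$ we construct $M_{-1}$ of rank $n-1$ and a nonsingular $M_0$, both of order $n$, such that the numbers in (4) satisfy $\nu_{2n-1}=1$ and $\nu_{2n}=0$. For $n=1$ take $(M_{-1},M_0)=(0,1)$.

Given such a pair $(\tilde M_{-1},\tilde M_0)$ of order $n-1$, choose $v$ outside the range of $\tilde M_{-1}$, and put

$$\iota=\begin{pmatrix}I_{n-1}\\0\end{pmatrix},\qquad\pi=\begin{pmatrix}\tilde M_{-1}&v\end{pmatrix}.$$

Since $\pi$ is surjective, the equation $\pi H=\tilde M_0$ has a solution $H$, necessarily of full column rank. Append a column to $H$ to obtain a nonsingular $M_0$, and let $M_{-1}=\iota\pi M_0^{-1}$.

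Then $M_1=\iota\pi$ and $M_2=H\pi$. Hence $N_2=\ker\pi$, and $\pi M_{k+2}=\tilde M_k\pi$ for $k\ge-1$. By induction on $j$, the subspace $N_{j+2}$ is the preimage of $\tilde N_j$ under $\pi$. Thus $\nu_{j+2}=\tilde\nu_j$, which completes the construction.

By (6) and Lemma 2.1, $M_{2n}=0$. On the other hand, $M_j=M_{j-2}M_{j-1}$ and (4) give $\ker M_j\subseteq N_j$ for $j\ge2$. So $M_{2n-1}\ne0$ when $n\ge2$. Consequently, for every nonsingular $A$ of order $n\ge2$, the run with $X_j=A^{-1}(I-M_j)$, $j=-1,0$, first reaches $A^{-1}$ at step $2n$.

**Example 4.2 (the error constant can be infinite).** The order $p$ of a matrix iteration is often defined by the inequality $\|E_{k+1}\|\le C\|E_k\|^p$; see, e.g., [4]. In case (b) of Theorem 3.2 this inequality holds for every $p<\varphi$. We show that it can fail for $p=\varphi$.

Let $[j_1j_2j_3;\,x_1,x_2,x_3]$ denote the $3\times3$ matrix whose $i$th row has the single nonzero entry $e^{x_i}$, in column $j_i$. Direct multiplication shows that the following are consecutive terms of a Fibonacci sequence:

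$$\begin{aligned}
M_{-1}&=[231;\ -\varphi,\ 3-\varphi,\ 2\varphi-3],\\
M_0&=[132;\ 1,\ 1,\ -2],\\
M_1&=[321;\ 1-\varphi,\ 1-\varphi,\ 2\varphi-2],\\
M_2&=[312;\ 2-\varphi,\ 2\varphi-1,\ -1-\varphi],\\
M_3&=[213;\ -2\varphi,\ \varphi,\ \varphi].
\end{aligned}$$

Let $\Psi$ raise every entry to the power $\varphi$ and reverse the order of both rows and columns. This map is multiplicative on matrices of the above form. Using $\varphi^2=\varphi+1$ we find $M_2=\Psi(M_{-1})$ and $M_3=\Psi(M_0)$. Hence $M_{k+3}=\Psi(M_k)$ for all $k$. The norm of each matrix is its largest entry, so

$$\log\|M_{3j}\|=\varphi^j,\qquad\log\|M_{3j+1}\|=2\varphi^{j-1},\qquad\log\|M_{3j+2}\|=\sqrt5\,\varphi^j.$$

Take $A=I$ and $\tau>0$. Then $X_k=I-e^{-\tau\varphi^k}M_k$ satisfies (1) and converges to $I$, but

$$\frac{\|E_{3j+2}\|}{\|E_{3j+1}\|^\varphi}=\exp\big((\sqrt5-2)\varphi^j\big)\longrightarrow\infty.$$

For large $\tau$ the initial guesses are arbitrarily close to $A^{-1}$. The remainder in (3) is here $\asymp\varphi^{k/3}$, so in general it cannot be bounded by a polynomial in $k$.

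**Example 4.3 (linear convergence).** Let $X_*AX_*=X_*$ and $\operatorname{rank}X_*<\min(m,n)$. Choose nonzero vectors $u,v$ with $X_*Au=0$ and $v^*AX_*=0$, and put $\alpha=v^*Au$. The matrices $X_k=X_*+y_kuv^*$ satisfy (1) whenever $y_{k+1}=y_{k-1}+y_k-\alpha y_{k-1}y_k$. For any $\tau\ne0$, one solution is

$$y_k=\frac{1-\exp\big(-\alpha\tau(-\varphi)^{-k}\big)}{\alpha},$$

interpreted as $\tau(-\varphi)^{-k}$ if $\alpha=0$. Then $(-\varphi)^kE_k\to\tau uv^*$. Thus case (c) occurs at every limit for which Theorem 3.2 permits it, from arbitrarily close initial guesses.

## 5 Conclusions and perspectives

The number $\mu(R_{-1},R_0)$ does for the secant-Schulz method what $\rho(R_0)$ does for Schulz's method: it decides convergence to the inverse and fixes the rate. For matrices of any shape and rank, a convergent run either terminates, or has q-order exactly $\varphi$, or is q-linear with ratio $1/\varphi$.

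Two questions remain. The first is the best base for the remainder in (3). In dimension three it lies between $\varphi^{1/3}$ and $\theta_3$, and we do not claim that $\theta_n$ is optimal. The second concerns rounding errors, which we have not analyzed. Corollary 3.1 shows that, unless $A$ is square and nonsingular, arbitrarily small perturbations of the initial guesses can destroy convergence to $A^\dagger$. A floating-point analysis like that of Söderström and Stewart [16] for Schulz's method would therefore be useful.
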